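# Pinning undirected networks by independent reversible Markovian controllers at arbitrary switching rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies pinning control of undirected networks of $m$ QUAD nodes with identity inner coupling. The couplings and $N$ controllers are driven by independent, reversible, finite Markov chains. The exact test for moment stability has size exponential in $N$. We obtain conditions that are necessary and sufficient up to absolute constants, at all switching rates. First, we prove that the contributions of the controllers can be computed one at a time and added. On any fixed graph, the resulting variational formula determines the critical coupling strength within the factor $e/(e-1)$, for every integer moment. This factor is optimal for the first moment. Second, for on–off controllers on any fixed graph, we determine the mean-square stability margin up to absolute constants. It is the minimum, over sets of dormant controllers, of their total activation rate plus the margin of a static network with explicit gains. Linear matrix inequalities of polynomial size estimate this margin within a factor $O(\log m)$. Examples give scaling laws on tori and expanders.

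## 1. Introduction

Pinning control steers a network of dynamical systems to a prescribed trajectory by applying feedback at some nodes and letting the coupling carry its effect to the others. For a fixed undirected network, the outcome is governed by the least eigenvalue of the Laplacian plus the gain matrix [1,2]. In many applications, however, the controller-node set changes. Actuators fail and recover, controllers travel through the network, or agents are controlled only while they are in a given region [3].

Han, Lu, Li and Chen [4] described such changes by a Markov chain. They gave a Lyapunov criterion with one matrix inequality for each mode. They also gave sufficient conditions in two regimes: slow switching among stabilized modes, and fast switching with a stabilized average. Fast switching was studied further in [5], and [6,7] are recent studies at finite rates. Exact moment tests are known [8,9], but their size is proportional to the number of modes, and $N$ independently switching controllers produce at least $2^N$ modes. Ogura and Preciado [10] met the same obstacle for switching links, and derived small sufficient conditions from the stationary link probabilities. These results do not say which features of a large network decide whether it can be pinned at a given switching rate.

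The problem is related to the survival of a random walk among traps. Asymptotic results are known for static and moving traps on lattices [11,12], and [13] gives criteria for survival on general state spaces. To our knowledge, no two-sided estimate of the decay rate that is uniform over graphs, gains and switching rates has been given.

We prove such estimates for undirected networks with identity inner coupling and independent reversible switching. There are two main results.

Firstly, Theorem 1 is a superposition principle for arbitrary controllers of this kind. It replaces the exponentially large eigenvalue problem by a sum of one-controller problems. On a fixed graph, the loss is at most a factor $e/(e-1)\approx1.582$ in the coupling strength.

Secondly, for on–off controllers on a fixed graph, Theorem 2 expresses the stability margin through static networks, up to absolute constants. The two regimes of [4] appear as the two limits of one formula. The formula yields a convex test with logarithmic conservatism. When all nodes carry identical controllers of sufficient effective gain, it shows that the required switching rate is set by the spectral profile [14] of the graph.

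Several tools come from other fields. The trial vectors in Theorem 1 have the form introduced by Jastrow [15]. Conditioning on random coordinates was used in [16,17] to obtain product approximations with additive errors. Here it gives a multiplicative error, through an integrating factor familiar from submodular optimization [18]. One half of Theorem 2 uses dyadic truncation as in [19]. The convex test is a relaxation of the type in [20], and its analysis adapts the Gaussian rounding of [21].

Section 2 gives the model and the exact test. Section 3 proves the superposition principle. Section 4 treats on–off controllers, with an application to switching links and spatial pinning. Section 5 contains examples, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $t_+=\max(t,0)$. For symmetric matrices, $\lambda_{\min}$ is the least eigenvalue and $\succeq$ is the semidefinite order. Vectors are also regarded as functions and multiplied pointwise. The symbol $\asymp$ means equality up to positive constant factors.

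Let $\sigma^0,\sigma^1,\dots,\sigma^N$ be independent, irreducible, reversible continuous-time Markov chains. Chain $k$ has finite state space $\mathbb S_k$, generator $Q_k$ and invariant distribution $\pi_k$. The matrix
$$M_k=-\operatorname{diag}(\pi_k)^{1/2}\,Q_k\operatorname{diag}(\pi_k)^{-1/2}$$
is symmetric and positive semidefinite, with nonpositive off-diagonal entries.

The controlled network is
$$\dot x^i=f(x^i,t)+\kappa\sum_{j=1}^m l_{ij}(\sigma^0_t)x^j+\sum_{k=1}^N c^k_i(\sigma^0_t,\sigma^k_t)\,(s(t)-x^i),\qquad i=1,\dots,m. \tag{1}$$
Here $x^i\in\mathbb R^n$, $\kappa\ge0$, and the target satisfies $\dot s=f(s,t)$. Each matrix $L=[l_{ij}]$ is symmetric, with nonnegative off-diagonal entries and zero row sums. Controller $k$ applies the gain $c_i^k\ge0$ to node $i$. A controller may move, act on several nodes and react to the current topology. A controller with one state is permanent.

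**Definition 1.** Let $G$ be positive definite and $\beta>0$. A continuous function $f$ belongs to $\mathrm{QUAD}(G,\alpha I,\beta)$ if, for all $x,x',t$,
$$(x-x')^\top G\,[f(x,t)-f(x',t)-\alpha(x-x')]\le-\beta\|x-x'\|^2 .$$

**Definition 2.** Let $q\ge1$ be an integer. The network is *$\alpha$-pinnable in the $q$th moment* if each $\mathbb E\|x^i(t)-s(t)\|^q$ decays exponentially, for all $n,G,\beta$, all $f\in\mathrm{QUAD}(G,\alpha I,\beta)$ and all initial states. The case $q=2$ is mean-square stability.

Let $\mathcal Z=\{1,\dots,m\}^q\times\mathbb S_0$, with elements $z=(i_1,\dots,i_q,y_0)$. Define a matrix on $\mathcal Z$ and, for each $z$ and $k\ge1$, a matrix on $\mathbb S_k$:
$$B=M_0-\kappa\sum_{r=1}^qL^{(r)}(y_0),\qquad H_k(z)=M_k+\operatorname{diag}_{y\in\mathbb S_k}\Big(\sum_{r=1}^qc^k_{i_r}(y_0,y)\Big).$$
Here $L^{(r)}$ acts on the index $i_r$. We have $B\succeq0$, and we write its off-diagonal entries as $-b_{zz'}\le0$. On functions on $\mathcal Z\times\mathbb S_1\times\dots\times\mathbb S_N$, put
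$$H=B+\sum_{k=1}^NH_k,\qquad \gamma_q=\lambda_{\min}(H)/q .$$
We call $\gamma_q$ the *margin*. The next lemma is the standard moment test [8,9], combined with a comparison argument.

**Lemma 1.** *The network is $\alpha$-pinnable in the $q$th moment if and only if $\alpha\le\gamma_q$. Moreover, $\gamma_1/q\le\gamma_q\le\gamma_1$.*

*Proof.* Let $A(\sigma)=-\kappa L+\sum_k\operatorname{diag}(c^k)$. Let $\rho$ solve $\dot\rho=-A(\sigma_t)\rho$ with $\rho(0)=\mathbf 1$, so that $0\le\rho_i\le1$.

Start the chains from their joint invariant distribution $\pi$. By the forward equation, the vector with entries
$$\pi(y)^{-1/2}\,\mathbb E\big[\rho_{i_1}\cdots\rho_{i_q}1_{\{\sigma_t=y\}}\big]$$
solves $\dot u=-Hu$. Its initial value $u_0$ is positive, and $\mathbb E(\mathbf 1^\top\rho)^q=u_0^\top e^{-tH}u_0$. Since $H$ has a nonnegative eigenvector for its least eigenvalue,
$$\mathbb E(\mathbf 1^\top\rho(t))^q\asymp e^{-q\gamma_qt}, \tag{2}$$
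with constants independent of $t$. The upper bound holds for every initial distribution, because $\pi$ is positive.

Let $r_i$ be the $G$-norm of $x^i-s$, and let $\beta'=\beta/\lambda_{\max}(G)$. Definition 1 and the triangle inequality give, for the upper Dini derivative,
$$D^+r\le(\alpha-\beta')r-A(\sigma_t)r .$$
The off-diagonal entries of $-A$ are nonnegative, so $r(t)\le e^{(\alpha-\beta')t}\max_ir_i(0)\,\rho(t)$. This proves sufficiency.

If $\alpha>\gamma_q$, take $n=1$, $s=0$, $x(0)=\mathbf 1$ and $f(x)=(\alpha-\beta)x$ with $0<\beta<\alpha-\gamma_q$. By (2), the $q$th moment grows.

The last assertion follows from (2) and $(\mathbb E\,\mathbf 1^\top\rho)^q\le\mathbb E(\mathbf 1^\top\rho)^q\le m^{q-1}\mathbb E\,\mathbf 1^\top\rho$. $\square$

## 3. Pinning by independent Markovian controllers

Let $v$ be a nonnegative unit vector on $\mathcal Z$. Define the *cost of controller $k$* by
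$$V_k(v,\theta)=\min_w\Big\{\theta\sum_{\{z,z'\}}b_{zz'}v(z)v(z')\|w(z)-w(z')\|^2+\sum_zv(z)^2\,w(z)^\top H_k(z)w(z)\Big\}.$$
The first sum is over unordered pairs, and each $w(z)$ is a nonnegative unit vector on $\mathbb S_k$. No other controller enters this definition. For $\theta>0$, put
$$J(\theta)=\min_v\Big\{\theta\,v^\top Bv+\sum_{k=1}^NV_k(v,\theta)\Big\}. \tag{3}$$

**Theorem 1.** *For every network (1) satisfying the assumptions of Section 2 and every integer $q\ge1$,*
$$J(1-1/e)\le q\gamma_q\le J(1). \tag{4}$$
*In particular, $(1-1/e)J(1)\le q\gamma_q\le J(1)$. For each $q$, the number $1-1/e$ in (4) cannot be replaced by a larger constant.*

*Proof.* For the upper bound, take $v$ and $w_1,\dots,w_N$ attaining $J(1)$. Form the unit vector
$$\psi(z,y_1,\dots,y_N)=v(z)\prod_kw_k(z)(y_k).$$
Then $\psi^\top H_k\psi=\sum_zv(z)^2w_k(z)^\top H_k(z)w_k(z)$, and
$$\psi^\top B\psi=v^\top Bv+2\sum_{\{z,z'\}}b_{zz'}v(z)v(z')\Big(1-\prod_k\langle w_k(z),w_k(z')\rangle\Big).$$
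Since $1-\prod_kt_k\le\sum_k(1-t_k)$ for $t_k\in[0,1]$, we obtain $\psi^\top H\psi\le J(1)$.

For the lower bound, note that $\lambda_{\min}(H)$ is the infimum of $\psi^\top H\psi$ over strictly positive unit vectors. Fix such a vector, and regard $P=\psi^2$ as a probability distribution of $(z,y_1,\dots,y_N)$. For $T\subset\{1,\dots,N\}$, let $\psi_T(z,y_T)=P(z,y_T)^{1/2}$ be the square root of the marginal. Set
$$F(T)=\sum_{y_T}\psi_T(\cdot,y_T)^\top B\,\psi_T(\cdot,y_T)\ge0 .$$

Draw $y_T$ from $P$, and use in (3) the trial vectors
$$v(z)=P(z\mid y_T)^{1/2},\qquad w_k(z)(y)=P(y_k=y\mid z,\,y_{T\setminus\{k\}})^{1/2}.$$
We estimate the mean of each term over $y_T$. The mean of $v^\top Bv$ is $F(T)$.

Fix $k$, and write $T^-=T\setminus\{k\}$ and $T^+=T\cup\{k\}$. The vector $w_k(z)$ depends only on $y_{T^-}$, and $\psi_{T^+}=\psi_{T^-}w_k$. Also,
$$P(y_T)\,v(z)v(z')=\psi_T(z,y_T)\,\psi_T(z',y_T).$$
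If $k\in T$, the sum of this product over $y_k$ is at most $\psi_{T^-}(z,y_{T^-})\psi_{T^-}(z',y_{T^-})$, by the Cauchy–Schwarz inequality. Hence, whether or not $k\in T$,
$$\begin{aligned}
&\mathbb E\sum_{\{z,z'\}}b_{zz'}v(z)v(z')\|w_k(z)-w_k(z')\|^2\\
&\quad\le\sum_{y_{T^-}}\sum_{\{z,z'\}}b_{zz'}\,\psi_{T^-}(z,y_{T^-})\,\psi_{T^-}(z',y_{T^-})\,\big(2-2\langle w_k(z),w_k(z')\rangle\big)\\
&\quad=F(T^+)-F(T^-).
\end{aligned}$$
The equality holds because the diagonal of $B$ contributes the same amount to every $F(T)$.

For the remaining term,
$$\mathbb E\sum_zv(z)^2w_k(z)^\top H_k(z)w_k(z)=\sum_{z,\,y_{T^-}}\psi_{T^+}(z,y_{T^-},\cdot)^\top H_k(z)\,\psi_{T^+}(z,y_{T^-},\cdot)\le\psi^\top H_k\psi .$$
Indeed, the diagonal contributions on the two sides of the inequality agree. The off-diagonal entries of $H_k(z)$ are nonpositive, and taking marginals increases the products that multiply them, again by Cauchy–Schwarz.

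Thus, for every $T$,
$$J(\theta)\le\theta\Big(F(T)+\sum_k\big[F(T\cup\{k\})-F(T\setminus\{k\})\big]\Big)+\sum_k\psi^\top H_k\psi . \tag{5}$$
Now let $T$ contain each index independently with probability $t$, and put $\varphi(t)=\mathbb EF(T)$. Differentiating this polynomial shows that the expression multiplying $\theta$ in (5) has mean $\varphi(t)+\varphi'(t)$. Average over $t\in[0,1]$ with density $e^t/(e-1)$:
$$\int_0^1\frac{e^t(\varphi+\varphi')}{e-1}\,dt=\frac{e\varphi(1)-\varphi(0)}{e-1}\le\frac e{e-1}\,\psi^\top B\psi .$$
With $\theta=1-1/e$, we get $J(\theta)\le\psi^\top H\psi$. This proves (4). Optimality is proved in Section 5.1. $\square$

As an application, we locate the critical coupling strength.

**Corollary 1.** *Suppose that $\sigma^0$ has one state, and hold the gains and switching rates fixed. Let $\kappa_c$ be the infimum of the $\kappa$ for which the network is $\alpha$-pinnable in the $q$th moment. Let $\kappa_J$ be the infimum of the $\kappa$ for which $J(1)\ge q\alpha$. With $\inf\emptyset=\infty$,*
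$$\kappa_J\le\kappa_c\le\frac e{e-1}\,\kappa_J .$$

*Proof.* Here $J(\theta)$ at coupling $\kappa$ equals $J(1)$ at coupling $\theta\kappa$. Apply Lemma 1 and (4). $\square$

**Remark 1.** The order of $H$ is $|\mathcal Z|\prod_{k\ge1}|\mathbb S_k|$, whereas (3) has $|\mathcal Z|(1+\sum_{k\ge1}|\mathbb S_k|)$ unknowns. For identical controllers the sum in (3) is $NV_1$, so the size does not depend on $N$. We do not claim that (3) is a convex problem.

**Remark 2.** For balanced directed graphs and nonreversible chains, $q\alpha\le J(1-1/e)$ remains sufficient if $B$ and $H_k$ are replaced by their symmetric parts. This follows from $\|e^{-tH}\|\le e^{-t\lambda_{\min}((H+H^\top)/2)}$.

## 4. Pinning by on–off controllers

Until Corollary 3, the matrix $L$ is fixed. We allow a diagonal matrix $C_0\succeq0$ of permanent gains, and write
$$K=-\kappa L+C_0,\qquad\mathcal E(u)=u^\top Ku .$$
Each of the nodes $1,\dots,N$ carries one further controller. Controller $i$ has gain $\epsilon_i>0$ when it is on. It turns on at rate $a_i=p_i\omega_i$ and off at rate $(1-p_i)\omega_i$, where $0<p_i<1$ and $\omega_i>0$. Thus $p_i$ is the fraction of time for which it is on.

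Define the *effective gains* by
$$d_i=\frac{p_i}{\epsilon_i^{-1}+R_i},\qquad R_i=\big[(K+\omega_iI)^{-1}\big]_{ii},$$
and set
$$\Theta=\min_{S\subset\{1,\dots,N\}}\Big\{\sum_{i\in S}a_i+\lambda_{\min}\Big(K+\sum_{i\notin S}d_i\,e_ie_i^\top\Big)\Big\}. \tag{6}$$
The first term is the exponential cost of the event that the controllers in $S$ remain dormant. The second is the margin of a static network pinned by the other controllers. Equivalently, $\Theta$ is the largest number such that
$$\Theta\|u\|^2\le\mathcal E(u)+\sum_i\min\{a_i\|u\|^2,\;d_iu(i)^2\}\qquad\text{for all }u. \tag{7}$$

We first put Theorem 1 into a quadratic form. Take $q=1$, so that $z$ ranges over the nodes and $b_{zz'}=\kappa l_{zz'}$. Let
$$\mathcal D_v(h)=\sum_{\{z,z'\}}b_{zz'}v(z)v(z')\,(h(z)-h(z'))^2,$$
$$W=\min_{v,h}\Big\{\mathcal E(v)+\sum_ip_i\Big[\mathcal D_v(h_i)+\omega_i\|vh_i\|^2+\epsilon_iv(i)^2(1-h_i(i))^2\Big]\Big\}. \tag{8}$$
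The minimum is over unit vectors $v\ge0$ and functions $h_i$ on the nodes with values in $[0,1]$.

**Lemma 2.** *We have $(1-1/e)W\le\gamma_1\le(\pi^2/4)W$.*

*Proof.* Define $\vartheta_i\in(0,\pi/2)$ by $\sin\vartheta_i=\sqrt{p_i}$. For $w=(\cos\vartheta,\sin\vartheta)$, with coordinates (off, on),
$$w^\top H_i(z)w=\omega_i\sin^2(\vartheta_i-\vartheta)+\epsilon_i1_{\{z=i\}}\sin^2\vartheta .$$
Replacing each $\vartheta$ by $\min(\vartheta,\vartheta_i)$ increases no term of $V_i$. We may therefore write $\vartheta=\vartheta_i(1-h_i(z))$.

For $t\in[0,1]$, both $\sin(\vartheta_it)$ and $2\sin(\vartheta_it/2)$ lie between $\sqrt{p_i}\,t$ and $(\pi/2)\sqrt{p_i}\,t$. Hence $W\le J(1)\le(\pi^2/4)W$, and Theorem 1 applies. $\square$

**Theorem 2.** *For independent on–off controllers on any fixed undirected weighted graph, with arbitrary $p_i,\omega_i,\epsilon_i$ and permanent gains,*
$$\frac{\Theta}{4600\,q}\le\gamma_q\le14\,\Theta .$$

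*Proof.* By Lemmas 1 and 2, it suffices to prove $W\le\frac{16}3\Theta$ and $\Theta\le2881\,W$.

*Step 1: the bound on $W$.* The minimum of $\mathcal E(u)+\omega_i\|u\|^2$ subject to $u(i)=t$ is $t^2/R_i$. Therefore
$$d_i=p_i\min_u\{\mathcal E(u)+\omega_i\|u\|^2+\epsilon_i(1-u(i))^2\}.$$
By truncation, the minimizer $U_i$ takes values in $[0,1]$.

Fix $S$ and a vector $v$ with $0\le v\le1$. Choose $h_i=1$ for $i\in S$. For $i\notin S$, choose $h_i=U_i$ if $v(i)>0$, and $h_i=0$ otherwise. The expression in (8) is homogeneous of degree two in $v$, and $\mathcal D_v\le\mathcal E$. Thus
$$\Big(W-\sum_{i\in S}a_i\Big)\|v\|^2\le\mathcal E(v)+\sum_{i\notin S,\ v(i)>0}d_i . \tag{9}$$

Let $S$ attain (6), with unit eigenvector $u\ge0$. For $r\in\mathbb Z$, put $u_r=\min\{(u-2^r)_+,2^r\}$. These are nondecreasing functions of $u$ whose sum is $u$, so $\sum_r\mathcal E(u_r)\le\mathcal E(u)$. At a node where $u=2^k(1+t)$ with $t\in[0,1]$,
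$$\sum_ru_r^2=4^k\big(\tfrac13+t^2\big)\ge\tfrac14u^2 .$$
Also, $\sum_{r:\,2^r<u}4^r\le\frac43u^2$. Apply (9) to $v=2^{-r}u_r$, multiply by $4^r$ and sum over $r$. This gives $W\le\frac{16}3\Theta$.

*Step 2: cutting a minimizer into pieces.* Let $(v,h)$ attain (8). Put $n_i=\|vh_i\|^2$ and
$$W_1=\sum_ip_i\mathcal D_v(h_i),\qquad W_2=\sum_ia_in_i,\qquad W_3=\sum_ip_i\epsilon_iv(i)^2(1-h_i(i))^2 .$$
Then $W_1+W_2+W_3\le W$.

For fixed $h$, the expression in (8) is $v^\top(K+K')v$, where $K'$ is symmetric with nonnegative entries. Stationarity at the nodes with $v(z)>0$ gives $v(z)(Kv)(z)\le Wv(z)^2$ for all $z$. Hence, for every function $\chi$,
$$\mathcal E(v\chi)=\mathcal D_v(\chi)+\sum_zv(z)(Kv)(z)\chi(z)^2\le\mathcal D_v(\chi)+W\|v\chi\|^2 . \tag{10}$$

Renumber the controlled nodes so that $n_1\le\dots\le n_N$. Put $\phi_0=1$ and $\tau_r=(1-2^{-r})/2$ for $r\ge0$. Given $\phi_{j-1}$, let
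$$F_j(t)=\|v\,\phi_{j-1}\,(h_j-t)_+\|^2 ,$$
and let $r=r(j)$ be the least index with $F_j(\tau_{r+1})\ge F_j(\tau_r)/4$.

Such an index exists. If the maximum of $h_j$ on the support of $v\phi_{j-1}$ exceeds $1/2$, then $F_j(\tau_{r+1})/F_j(\tau_r)\to1$. If it equals $1/2$, the ratio is eventually $1/4$. Otherwise both terms eventually vanish.

Define
$$g_j=\sqrt{p_j}\,(h_j-\tau_r)_+,\qquad \phi_j=\Big(1-\sqrt{g_1^2+\dots+g_j^2}\Big)_+,\qquad\chi_j=\phi_{j-1}\sqrt{p_j}\,(h_j-\tau_{r+1})_+ ,$$
and finally $\chi_{N+1}=\phi_N$. We will apply (7) to each piece $v\chi_j$.

The minimality of $r$ gives $F_j(\tau_r)\le4^{-r}n_j$. At a node where $\chi_j>0$, we have $g_j\ge\sqrt{p_j}\,2^{-r-2}$. Consequently, for $j\le N$,
$$\|v\chi_j\|^2\ge\tfrac14\|v\phi_{j-1}g_j\|^2,\qquad\|v\chi_j\|^2\le16\,n_j\,g_j(z)^2\quad\text{whenever }\chi_j(z)>0 . \tag{11}$$

*Step 3: mass and energy of the pieces.* At every node,
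$$\sum_jg_j^2\,1_{\{\phi_{j-1}>0\}}\le2,\qquad\sum_j\phi_j^2g_j^2\le\frac16\le\sum_j\phi_{j-1}^2g_j^2+\phi_N^2 . \tag{12}$$
The first inequality uses $g_j\le1$. The others compare $\int_0^1(1-\sqrt t)^2dt=1/6$ with Riemann sums of its decreasing integrand. By (11) and (12),
$$Z:=\sum_{j=1}^{N+1}\|v\chi_j\|^2\ge\frac1{24}.$$

For two nodes $z,z'$, let $\Delta^2=\sum_jp_j(h_j(z)-h_j(z'))^2$. Each $\phi_j$ changes by at most $\Delta$ between them. Now expand the difference of $\chi_j$, or of $\phi_jg_j$, by the product rule. Evaluate the factor multiplying the change of $\phi$ at the node where $\phi$ is larger. In both cases, for $j\le N$, the absolute difference is at most
$$\sqrt{p_j}\,|h_j(z)-h_j(z')|+\Delta\max_{y\in\{z,z'\}}g_j(y)\,1_{\{\phi_{j-1}(y)>0\}} .$$
By (12), the Euclidean norm of this sequence in $j$ is at most $3\Delta$. Together with (10), this yields
$$\sum_{j=1}^{N+1}\mathcal E(v\chi_j)\le10W_1+WZ,\qquad\sum_{j=1}^N\mathcal E(v\phi_jg_j)\le9W_1+W/6 . \tag{13}$$

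*Step 4: the controller terms in (7).* Consider controller $i$ and piece $j$.

If $j\le i$, the minimum in (7) vanishes unless $\chi_j(i)>0$. In that case we use its first entry. By (11), (12) and $n_j\le n_i$, these terms sum to at most
$$\sum_ia_i\sum_{j\le i,\ \chi_j(i)>0}16\,n_i\,g_j(i)^2\le32W_2 .$$

If $j>i$, we use the second entry. By (12) and the monotonicity of $\phi_j$ in $j$, we have $\sum_{j>i}\chi_j^2\le3\phi_i^2$. These terms therefore sum to at most $3\sum_id_iv(i)^2\phi_i(i)^2$.

Put $u_i=v\phi_ig_i$. Since $\tau_{r(i)}\le1/2$,
$$\sqrt{p_i}\,v(i)\phi_i(i)\le2\big[u_i(i)+\sqrt{p_i}\,v(i)(1-h_i(i))\big].$$
Also, $u_i(i)^2\le R_i(\mathcal E(u_i)+\omega_i\|u_i\|^2)$. The Cauchy–Schwarz inequality now gives
$$d_iv(i)^2\phi_i(i)^2\le4\big[\mathcal E(u_i)+\omega_i\|u_i\|^2+p_i\epsilon_iv(i)^2(1-h_i(i))^2\big].$$
We have $\omega_i\|u_i\|^2\le a_in_i$. By (13), the terms with $j>i$ sum to at most $12(9W_1+W/6+W_2+W_3)$.

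Summing (7) over all pieces, we obtain
$$\Theta Z\le WZ+118W_1+44W_2+12W_3+2W\le WZ+120W .$$
Since $Z\ge1/24$, it follows that $\Theta\le2881\,W$. $\square$

**Remark 3.** As all $\omega_i\to\infty$, $\Theta$ tends to $\lambda_{\min}(K+\sum_ip_i\epsilon_ie_ie_i^\top)$, the margin of the average system. As all $\omega_i\to0$, it tends to $\lambda_{\min}(K)$, the margin of the worst frozen mode. These correspond to the two regimes of [4]. The constants in Theorem 2 are not optimized, and Theorem 1 is preferable for numerical design.

The minimum over sets in (6) can be replaced by a convex test, at the price of a logarithm.

**Theorem 3.** *In the setting of Theorem 2, let $\mu>0$. Consider the following inequalities in symmetric $m\times m$ matrices $Z_1,\dots,Z_N$:*
$$K+\sum_iZ_i\succeq\mu I,\qquad Z_i\preceq d_ie_ie_i^\top\ \text{ for all }i,\qquad Z_i\preceq a_iI\ \text{ if }a_i<\mu . \tag{14}$$
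*If (14) is feasible, then $\Theta\ge\mu$. If it is infeasible, then $\Theta\le C\mu\log(2m)$, where $C$ is an absolute constant. Hence (14) determines $\gamma_2$ within a factor $O(\log 2m)$.*

*Proof.* Suppose that (14) holds. A set $S$ containing an index with $a_i\ge\mu$ has value at least $\mu$ in (6). For any other set, use $Z_i\preceq a_iI$ on $S$ and $Z_i\preceq d_ie_ie_i^\top$ off $S$. Thus $\Theta\ge\mu$.

Suppose that (14) is infeasible. Maximize $\lambda_{\min}(K+\sum_iZ_i)$ under the last two constraints. This program is strictly feasible, and its value is at most $\mu$. Duality gives matrices $0\preceq Y_i\preceq X$ with $\operatorname{tr}X=1$, with $Y_i=0$ when $a_i\ge\mu$, and with
$$\operatorname{tr}(KX)+\sum_i\big[a_i\operatorname{tr}Y_i+d_i(X-Y_i)_{ii}\big]\le\mu .$$

Write $X_{zz'}=r_zr_{z'}\langle o_z,o_{z'}\rangle$ with $r_z\ge0$ and unit vectors $o_z$. For a standard Gaussian vector $\eta$ and $t\ge2$, put
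$$\xi_z=e^{t\langle\eta,o_z\rangle/2-t^2/4},\qquad\zeta_z=\big(\xi_z-e^{31t^2/128}\big)_+,\qquad u(z)=r_z\zeta_z .$$
Then $\zeta_z>0$ exactly when $\langle\eta,o_z\rangle>63t/64$. Weighting the law of $\eta$ by $\xi_z^2$ shifts its mean to $to_z$. Hence $c_t=\mathbb E\zeta_z^2\le1$ does not depend on $z$ and tends to $1$ as $t\to\infty$. The same shift gives
$$\mathbb E\big[\zeta_z^2\,1_{\{\zeta_i>0\}}\big]\le e^{-t^2/8192}\qquad\text{if }\|o_z-o_i\|>1/4 .$$
Take $t^2$ to be a large constant times $\log(2m)$, so that $c_t\ge1/2$ and the last bound is at most $1/m$.

We have
$$\mathbb E(\zeta_z-\zeta_{z'})^2\le\mathbb E(\xi_z-\xi_{z'})^2=2-2e^{-t^2\|o_z-o_{z'}\|^2/8}\le\tfrac{t^2}4\|o_z-o_{z'}\|^2,$$
$$\mathbb E(u(z)-u(z'))^2=c_t(r_z-r_{z'})^2+r_zr_{z'}\,\mathbb E(\zeta_z-\zeta_{z'})^2 .$$
It follows that $\mathbb E\,\mathcal E(u)\le(t^2/4)\operatorname{tr}(KX)$.

If $(X-Y_i)_{ii}\ge X_{ii}/16$, the $i$th minimum in (7) has mean at most $16d_i(X-Y_i)_{ii}$.

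Otherwise $a_i<\mu$ and $r_i>0$. Use the seminorm defined by $X-Y_i$, which is dominated by the one defined by $X$. The vector $e_i/r_i$ has seminorm below $1/4$. If $r_z>0$ and $\|o_z-o_i\|\le1/4$, then $e_z/r_z$ has seminorm at most $1/2$, so $(Y_i)_{zz}\ge\frac34r_z^2$. The $i$th minimum thus has mean at most
$$a_i\,\mathbb E\big[\|u\|^21_{\{\zeta_i>0\}}\big]\le\tfrac43a_i\operatorname{tr}Y_i+\mu/m .$$
Taking expectations in (7) gives $\Theta/2\le(t^2/4+17)\mu$. $\square$

We next relate the margin to the topology. The *spectral profile* $\Lambda(k)$ is the minimum of $-u^\top Lu$ over unit vectors supported on at most $k$ nodes. For $t>0$, let $k(t)$ be the least $k$ with $\kappa\Lambda(k)\le t$. It is the size of the smallest group of nodes that sustains an instability of rate $t$ when all other nodes are held on the target.

**Corollary 2.** *Suppose that $C_0=0$ and every node carries an on–off controller with the same $p,\omega,\epsilon$. Let $d_{\min}$ and $\bar d$ be the minimum and the mean of the $d_i$, and let $\Psi=\min_{1\le k\le m}\{p\omega k+\kappa\Lambda(k)\}$. Then*
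$$\tfrac19\min\{d_{\min},\Psi\}\le\Theta\le\min\{\bar d,\Psi\}. \tag{15}$$
*Consequently, there is an absolute constant $C$ with the following properties for all $\alpha>0$.*

1. *If the network is $\alpha$-pinnable in mean square, then $p\omega\,k(\alpha/C)\ge\alpha/C$.*
2. *If $p\omega\,k(C\alpha)\ge C\alpha$ and $d_{\min}\ge C\alpha$, then it is $\alpha$-pinnable in mean square.*

*Proof.* For the upper bound, use in (6) either $S=\emptyset$ with a constant vector, or a vector supported in $S$.

For the lower bound, let $S$ and a unit vector $u\ge0$ attain (6). If $\sum_{i\notin S}u(i)^2\ge1/4$, then $\Theta\ge d_{\min}/4$. Otherwise $(u-\frac13|S|^{-1/2})_+$ is supported on at most $9|S|$ nodes. Its norm is at least $\sqrt3/2-1/3>1/2$. Hence $\Psi\le9p\omega|S|+4\mathcal E(u)\le9\Theta$.

The two consequences follow from Theorem 2 and $\min\{t,p\omega k(t)\}\le\Psi\le t+p\omega k(t)$. $\square$

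In words, the smallest unstable group must receive a new controller about once in each time interval of length $1/\alpha$.

As an application, consider switching links and spatial pinning. Each link $\ell$, of weight $l_\ell$, turns on at rate $p_\ell\omega_\ell$ and off at rate $(1-p_\ell)\omega_\ell$. Agent $i$ moves according to a finite irreducible reversible chain. It receives the gain $\epsilon_i$ while it is in a control region of stationary probability $p_i\in(0,1)$. All these chains are independent, so the links do not depend on the positions.

Let $\omega_i^-$ be the spectral gap of the motion of agent $i$. Let $p_i(1-p_i)\omega_i^+$ be its stationary rate of entries into the region. Let $\Theta^\pm$ be given by (6), with the average coupling matrix and the rates $\omega_i^\pm$.

**Corollary 3.** *If $\omega_\ell\ge\kappa l_\ell$ for every link, then $\Theta^-/(13800\,q)\le\gamma_q\le14\,\Theta^+$.*

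*Proof.* By Lemma 1, it suffices to treat $q=1$. Restrict $H$ to vectors of the form $\pi^{1/2}$ times a function of the node and of the indicators of the control region. This gives the quadratic form of the on–off system with average couplings and rates $\omega_i^+$. Theorem 2 yields the upper bound.

For the lower bound, $M_\ell+\operatorname{diag}(0,t)$ has determinant $p_\ell\omega_\ell t$ and trace $\omega_\ell+t$. For $t=2\kappa l_\ell$, its least eigenvalue is therefore at least $p_\ell t/3$. The coupling term of a link that is on equals $t$ times a rank-one projection. So the link and its chain together dominate one third of the average link.

Next, $M_i\succeq\omega_i^-\big(I-\pi_i^{1/2}(\pi_i^{1/2})^\top\big)$. The right side belongs to a chain that redraws its position from $\pi_i$ at rate $\omega_i^-$. For that chain, membership in the region is an on–off process with parameters $p_i,\omega_i^-$. Thus $\gamma_1$ is at least one third of the margin of the corresponding on–off system, and Theorem 2 applies. $\square$

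For agents that jump to independent random waypoints at Poisson times, $\omega_i^-=\omega_i^+$. The two bounds then agree up to constants at every speed.

## 5. Examples

### 5.1. Optimality of the constant

Let $\mathcal Z=\{1,2\}$ and $B=\kappa E$, where $E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. For $q=1$, this is a network of two nodes. For any $q$, it is also obtained from one node and a chain $\sigma^0$ that switches between two states at rate $\kappa$.

Take $N\ge2$ controllers, each switching between the states $1$ and $2$ at rate $\tau$. A controller has gain $2\tau c/q$ when its state equals $z$, and gain zero otherwise. Then
$$H_k(z)=\tau\,(E+2c\,e_ze_z^\top).$$
For $z=1,2$, these matrices have the same least eigenvalue $\tau\lambda_0$ and a spectral gap of at least $2\tau$. Their positive unit eigenvectors satisfy $\langle w^1,w^2\rangle=(1+c^2)^{-1/2}$. Choose $c$ so that this equals $1-1/N$.

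As $\tau\to\infty$, the ground state of $H$ concentrates on the span of the two vectors $e_z\otimes(w^z)^{\otimes N}$. Compressing $B$ to this span gives
$$q\gamma_q-N\tau\lambda_0\to\kappa\big(1-(1-1/N)^N\big).$$
In (3), the choice $w_k(z)=w^z$ gives the value $N\tau\lambda_0+\theta\kappa$ for every $v$. By the spectral gap, a minimizer satisfies $v(z)\|w_k(z)-w^z\|=O(\tau^{-1/2})$. Hence
$$J(\theta)-N\tau\lambda_0\to\theta\kappa .$$
A general inequality $J(\theta)\le q\gamma_q$ therefore forces $\theta\le1-(1-1/N)^N$ for all $N$, and so $\theta\le1-1/e$. This completes the proof of Theorem 1. Taking $\alpha=N\tau\lambda_0+1$ in the two-node network shows that the factor in Corollary 1 is optimal for $q=1$.

### 5.2. Tori and expanders

Consider the setting of Corollary 2, with unit weights and $\omega\le\kappa$.

On the $D$-dimensional discrete torus with equal sides and $m$ nodes, we use two standard estimates. They are $\Lambda(k)\asymp k^{-2/D}$ for $k\le m/2$, and $(e^{t\kappa L})_{ii}\asymp m^{-1}+(1+\kappa t)^{-D/2}$. The second gives $R_i\asymp(m\omega)^{-1}+\varrho_D/\kappa$, where
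$$\varrho_1=\sqrt{\kappa/\omega},\qquad\varrho_2=\log(2\kappa/\omega),\qquad\varrho_D=1\quad(D\ge3).$$
By (15) and Theorem 2, with constants depending only on $D$,
$$\gamma_2\asymp\min\Big\{p\epsilon,\ \frac{p\kappa}{\varrho_D},\ p\omega m,\ \kappa\Big(\frac{p\omega}\kappa\Big)^{2/(D+2)}\Big\}.$$

On an expander of bounded degree whose Laplacian has spectral gap $\lambda$, we have $\Lambda(k)\ge\lambda/2$ for $k\le m/2$. We also have $R_i\asymp(m\omega)^{-1}+\kappa^{-1}$. With constants depending only on $\lambda$ and the degree bound,
$$\gamma_2\asymp p\min\{\epsilon,\ \kappa,\ m\omega\}.$$

Suppose that $p\epsilon$ and $p\kappa$ exceed a large constant times $\alpha$. The critical activation rate $p\omega$ is then of order $\alpha/m$ on an expander. On a torus with $D\ge3$, it is of order $\alpha\max\{m^{-1},(\alpha/\kappa)^{D/2}\}$. Neither limiting regime detects this difference: on both graphs the average system has margin $p\epsilon$, and the worst frozen mode has margin zero.

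## 6. Conclusion

For undirected networks with identity inner coupling, independent reversible Markovian controllers obey a superposition principle with the optimal constant $1-1/e$. For on–off controllers on a fixed graph, it determines the mean-square margin up to absolute constants at all switching rates. It also gives a convex test with logarithmic conservatism, and a topological rule for the switching rate of identical controllers.

The necessary conditions proved here concern moment stability. They do not address almost sure stability. Two-sided estimates for general directed graphs, for many independent slowly switching links, and for links determined by the agents' positions remain open.

## References

[1] X. F. Wang, G. Chen, Pinning control of scale-free dynamical networks, Physica A 310 (2002).

[2] T. Chen, X. Liu, W. Lu, Pinning complex networks by a single controller, IEEE Trans. Circuits Syst. I 54 (2007).

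[3] M. Frasca, A. Buscarino, A. Rizzo, L. Fortuna, Spatial pinning control, Phys. Rev. Lett. 108 (2012) 204102.

[4] Y. Han, W. Lu, Z. Li, T. Chen, Pinning dynamic systems of networks with Markovian switching couplings and controller-node set, Systems Control Lett. 65 (2014); arXiv:1404.6793.

[5] M. Hasler, V. Belykh, I. Belykh, Dynamics of stochastically blinking systems, Parts I and II, SIAM J. Appl. Dyn. Syst. 12 (2013).

[6] R. Jeter, A. Boateng, M. Porfiri, I. Belykh, Rate-selective synchronization in switching networks: when timing meets structure, arXiv:2611.03355.

[7] S. H. Cen, V. Srivastava, N. E. Leonard, Robustness and centrality in Markov-switching networks, arXiv:2606.25888.

[8] O. L. V. Costa, M. D. Fragoso, M. G. Todorov, Continuous-Time Markov Jump Linear Systems, Springer, 2013.

[9] M. Ogura, C. F. Martin, Stability analysis of positive semi-Markovian jump linear systems with state resets, SIAM J. Control Optim. 52 (2014).

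[10] M. Ogura, V. M. Preciado, Stability of spreading processes over time-varying large-scale networks, IEEE Trans. Netw. Sci. Eng. 3 (2016); arXiv:1507.07017.

[11] M. D. Donsker, S. R. S. Varadhan, On the number of distinct sites visited by a random walk, Comm. Pure Appl. Math. 32 (1979).

[12] A. Drewitz, J. Gärtner, A. F. Ramírez, R. Sun, Survival probability of a random walk among a Poisson system of moving traps, arXiv:1010.3958.

[13] R. Pemantle, S. Volkov, Markov chains in a field of traps, arXiv:math/9701223.

[14] S. Goel, R. Montenegro, P. Tetali, Mixing time bounds via the spectral profile, Electron. J. Probab. 11 (2006).

[15] R. Jastrow, Many-body problem with strong forces, Phys. Rev. 98 (1955).

[16] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA, 2012.

[17] F. G. S. L. Brandão, A. W. Harrow, Product-state approximations to quantum ground states, arXiv:1310.0017.

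[18] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011).

[19] D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste, Sobolev inequalities in disguise, Indiana Univ. Math. J. 44 (1995).

[20] A. Ben-Tal, A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, SIAM J. Optim. 12 (2002).

[21] P. Raghavendra, D. Steurer, P. Tetali, Approximations for the isoperimetric and spectral profile of graphs and related parameters, Proc. STOC, 2010.
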